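\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sm}{sm}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\poly}{poly}

\title{Convergence Rates and a Central Limit Theorem for\\ Neural Network Policies in Risk--Reward Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
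\maketitle

\begin{abstract}
We quantify the accuracy of neural network policies trained on $K$ simulated paths in multi-period risk--reward control. Chen and Dang proved that the trained value converges to the optimal value, without a rate, assuming bounded states, an almost surely continuous optimal policy and a uniform law of large numbers. We treat the same estimator, with sigmoid networks of any fixed depth and unrestricted weights, and replace these hypotheses by conditions on the model data. For piecewise rational dynamics and criteria we prove consistency as width and sample size grow together. If the criterion is also built from stagewise terms and the inputs are independent with, for example, Gaussian or jump-diffusion laws, then polylogarithmic width gives an error of order $K^{-1/2}$ up to logarithmic factors. This covers Conditional Value-at-Risk, buffered probability of exceedance and, under a mild condition on the dynamics, moment-dependent criteria such as semivariance. Without moment dependence, and for almost every linear perturbation of the criterion, the logarithms disappear: the trained value obeys the same central limit theorem as Monte Carlo evaluation of the optimal policy, and the trained policy is suboptimal by $o(K^{-1/2})$. Two examples show that the algebraic hypothesis and the exceptional null set cannot simply be dropped.
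\end{abstract}

\noindent\textbf{Keywords.} neural networks, risk--reward optimization, convergence rate, central limit theorem, semialgebraic approximation

\medskip
\noindent\textbf{MSC2020.} 93E20, 68T07, 90C15, 60F05, 14P10

\section{Introduction}
Many problems in finance and insurance require constrained decisions at finitely many dates and judge the outcome by a balance of reward and risk. A retiree, for instance, decides each year how much to withdraw and how to invest the rest, and weighs total withdrawals against the lower tail of final wealth. In such problems the criterion has kinks, the noise vanishes under some actions, and the optimal feedback may jump.

A common numerical method represents the feedback by a neural network (NN) and maximizes the average criterion over $K$ simulated paths \cite{HE,BGTW,VFL}. Its convergence is studied in \cite{VFL,RS} for continuous feedbacks; for schemes that work backward in time, see \cite{HPBL}. Chen and Dang \cite{CD} allow two-step policies with jumps and a wide class of risk--reward criteria. Their main result \cite[Theorem~4.8]{CD} states that the trained value converges in probability to the optimal value when first the sample size and then the width tend to infinity. It assumes that the state is bounded, that an optimal policy exists and almost surely avoids its own discontinuities, and that a uniform law of large numbers (ULLN) holds at each width.

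The question we address is how large the error is. Bokanowski, Chassagneux, Scaratti and Warin \cite{BCSW} handle measurable optimal feedbacks and degenerate diffusions with expected costs, and point out that their result gives no rate in the size of the network class. He, Filipovi\'c and Gonon \cite{HFG} obtain the rate $(\log K/K)^{1/4}$ for random feature policies. They allow vector states and path-dependent losses, but require a bounded state space and compare with a benchmark policy whose regularity excludes jumps. Rates close to $K^{-1/2}$ are known for structured inventory policies \cite{XMX}. They are also known, along with limit laws, for dynamic programming on the empirical one-step laws \cite{CL,MS}. That estimator is nonanticipative by construction, whereas a network trained on whole paths can learn their future \cite{RS}.

Our contributions concern the estimator of \cite{CD}, unchanged. Write $\nu$ for its width.
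\begin{itemize}[leftmargin=*,itemsep=1pt]
\item \emph{Consistency.} The theorem of \cite{CD} holds without bounded states and without any hypothesis on an optimizer. Its ULLN can fail for continuous data. We prove the ULLN for piecewise rational data, with arbitrary path dependence and input law, and obtain consistency whenever $\nu\to\infty$ and $\nu^6/K\to0$.
\item \emph{Rate.} For stagewise criteria and independent inputs with regular densities, the error of the trained value and the suboptimality of the trained policy are of order at most
\[
\exp(-\nu^{\kappa})+\nu^3K^{-1/2}
\]
for some $\kappa>0$. Polylogarithmic width therefore gives $K^{-1/2}$ up to logarithms. The criterion may depend nonlinearly on moments, in which case there is no Bellman equation in the state.
\item \emph{Limit law.} Without moment dependence, and for almost every linear perturbation of the criterion, the error of the trained value is asymptotically normal at the exact scale $K^{-1/2}$, although the number of parameters diverges. To first order, not knowing the optimal policy costs nothing.
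\end{itemize}
These results are collected in Theorem~\ref{thm:main}. The rate applies to the decumulation problem of \cite{CD}, whose state is unbounded. As in \cite{CD}, the state is scalar and the training problem is assumed to be solved globally.

Several ingredients come from elsewhere. The use of Lusin's theorem to make policies continuous is standard \cite{PY}. Bounding the complexity of policy search by counting operations is due to Bartlett and Tewari \cite{BT}. Our treatment of algebraic singularities is modelled on the parametrizations of Yomdin \cite{Yo} and Binyamini and Novikov \cite{BN}, and on Renegar's root finding \cite{Re}. Finite differences of neurons appear in \cite{Mh}, and geometric meshes for networks in \cite{MOPS,HT}. Removing randomization by splitting an atomless law is classical \cite{FP}. In finite dimensions, so are generic growth under linear perturbations \cite{SR} and the limit law of a sample optimum \cite{Sh}.

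\section{Problem formulation}
\subsection{State, controls and dynamics}
We use the model of \cite{CD}. Decisions are taken at times $0=t_0<\dots<t_M=T$, and the randomness is an input $Y=(Y_1,\dots,Y_M)$ with $Y_m\in\R^{d_a}$. Given $q_{\min}\le q_{\max}$, put $\range(w)=\max\{\min(q_{\max},w)-q_{\min},0\}$. An admissible control consists of Borel maps $q(t,w)\in[q_{\min},q_{\min}+\range(w)]$ and $p(t,w)$ in the unit simplex of $\R^{d_a}$. The scalar state starts at $W(t_0^-)=w_0$ and follows
\begin{align*}
W(t_m^+)&=U_q\big(t_m,W(t_m^-),q(t_m,W(t_m^-))\big), &&0\le m\le M,\\
W(t_{m+1}^-)&=U_p\big(t_m,W(t_m^+),p(t_m,W(t_m^+)),Y_{m+1}\big), &&0\le m<M.
\end{align*}

We number the $N=2M+1$ decisions consecutively. Put $x_{2m}=W(t_m^-)$ and $x_{2m+1}=W(t_m^+)$, and let $u_j$ be the action taken at $x_j$. For even $j$, let $\Delta_j$ be the unit simplex of $\R^2$ and $\iota_j(x,a)=q_{\min}+\range(x)a^{(1)}$. For odd $j$, let $\Delta_j$ be the unit simplex of $\R^{d_a}$ and $\iota_j(x,a)=a$. A \emph{policy} $\pi$ is a tuple of Borel maps $\pi_j:\R\to\Delta_j$, acting by
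\[
a_j=\pi_j(x_j),\qquad u_j=\iota_j(x_j,a_j),\qquad 0\le j<N .
\]
Policies and admissible controls generate the same trajectories.

\subsection{Risk--reward objective}
The performance vector is $S=S(\pi)=(x_0,\dots,x_N,u_0,\dots,u_{N-1})$. Given a moment map $\Psi$ with values in $\R^{d_\Psi}$, a criterion $\cH$, and a set $\Xi$ of auxiliary variables, define
\[
\bar S(\pi)=\E\,\Psi(S(\pi)),\qquad J(\xi,\pi)=\E\,\cH\big(\xi,S(\pi),\bar S(\pi)\big),\qquad V=\sup_{\xi\in\Xi,\ \pi}J(\xi,\pi).
\]
When $d_\Psi=0$ there is no moment dependence and we omit the last argument of $\cH$. A pair $(\xi,\pi)$ is \emph{$\eps$-optimal} if $J(\xi,\pi)\ge V-\eps$.

\subsection{Standing assumptions}
Constants $C$ depend only on the problem and the network depth, and may change from line to line. In the presence of an accuracy $\eta\in(0,\frac12]$, \emph{polylogarithmic} means at most $(2+\log(1/\eta))^C$. Norms are Euclidean.

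A function on $\R^n$ is \emph{piecewise rational}, of complexity at most $D$, if there are at most $D$ polynomials of degree at most $D$ with the following property. On each set where their signs (in $\{-,0,+\}$) are constant, the function is a quotient of polynomials of degree at most $D$ with nonvanishing denominator. Finite expressions in $+,-,\times,\div,\max,\min$ and case distinctions are of this kind.

A probability density $\rho$ on $\R^k$ is \emph{regular} if it has a finite moment of some positive order and, for every $\eta\in(0,\frac12]$, there are disjoint bounded boxes $E_i$ and polynomials $P_i$, polylogarithmic in number and degree, with $\|\rho-\sum_iP_i\mathbf 1_{E_i}\|_{L^1}\le\eta$.

Each result below uses an initial segment of the following list.
\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}[label=\textup{(A\arabic*)},leftmargin=*,itemsep=1pt]
\item $U_q,U_p,\Psi,\cH$ are continuous, and $\Xi$ is compact.
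\item There are a compact cube $B\subset\R^{d_\Psi}$, containing the closed unit ball around every $\bar S(\pi)$, and an integrable $G=G(Y)\ge1$ such that, outside one null set, $\|\Psi(S(\pi))\|\le G$ and $|\cH(\xi,S(\pi),\bar s)|\le G$ for all $\pi$, $\xi\in\Xi$ and $\bar s\in B$.
\item $U_q(t_m,\cdot)$, $U_p(t_m,\cdot)$, $\Psi$, $\cH$ are piecewise rational, and $\Xi$ is a box.
\item $\E G^2<\infty$ and, outside one null set, every $\cH(\xi,S(\pi),\cdot)$ is $G$-Lipschitz on $B$.
\item With continuous piecewise rational $h_j$ and $\psi_j$,
\[
\cH(\xi,S,\bar s)=\sum_{j<N}h_j(\xi,\bar s,x_j,u_j,x_{j+1}),\qquad \Psi(S)=\sum_{j<N}\psi_j(x_j,u_j,x_{j+1}).
\]
\item $Y_m=\chi_m(\zeta_{2m-1})$, where the $\chi_m$ are continuous and piecewise rational, and $\zeta_0,\dots,\zeta_{N-1}\in\R^k$ are independent with regular densities. (For even $j$, $\zeta_j$ is an unused uniform variable.) We then write the dynamics as $x_{j+1}=f_j(x_j,a_j,\zeta_j)$.
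\item If $d_\Psi\ge1$, no $f_j$ is constant on a nonempty open subset of $\R\times\Delta_j\times\R^k$.
\item $d_\Psi=0$ and $\E G^s<\infty$ for some $s>2$. Moreover, with $Z=(\xi,u_0,\dots,u_{N-1})$ and $\mathcal V(c)=\sup_{\xi,\pi}\E[\cH(\xi,S)+c\cdot Z]$, there are a vector $\bar Z$ and $\alpha>0$ such that
\begin{equation}\label{eq:diff}
\mathcal V(c)\le V+c\cdot\bar Z+C\|c\|^{1+\alpha}\qquad\text{for }\|c\|\le1 .
\end{equation}
\end{enumerate}
\end{assumption}

\subsection{Discussion of Assumption~\ref{ass}}
\noindent\emph{On (A1)--(A2).} These are weaker than \cite[Assumption~2.1]{CD}. There the maps are continuous on closed sets that the trajectories almost surely do not leave. Tietze's theorem extends them, with $\Psi$ and $\cH$ bounded. This does not change $J$. By continuity in the network weights, it almost surely does not change the empirical objective either.

\smallskip\noindent\emph{On (A3)--(A5).} Every risk measure listed in \cite[Section~2.4]{CD} has the required algebraic form: Conditional Value-at-Risk (CVaR), buffered probability of exceedance, variance and semivariance of the terminal state, and quadratic variation. So do the rewards listed there, if the terminal utility is piecewise rational. Criteria such as maximum drawdown satisfy (A3) but not (A5).

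\smallskip\noindent\emph{On (A6)--(A7).} Neither $Y_m$ nor the next state needs a density, so risk-free assets are allowed. The following lemma, proved in Appendix~\ref{app:density}, covers Black--Scholes, Merton and Kou returns.
\begin{lemma}\label{lem:density}
Let $X=X'+X''$, where $X'$ is a nondegenerate Gaussian vector in $\R^k$, and $X''$ is independent of $X'$ with $\E e^{\delta\|X''\|}<\infty$ for some $\delta>0$. Then $X$ and its coordinatewise exponential have regular densities.
\end{lemma}

\noindent\emph{On (A8).} Inequality \eqref{eq:diff} asks slightly more than differentiability at one point of a convex function of finitely many variables. Theorem~\ref{thm:main}(iv) shows that it holds generically.

\section{Neural network policies}
\subsection{Networks and empirical objective}
Let $\sigma(z)=1/(1+e^{-z})$, and let $\sm$ denote the softmax map. Fix a depth $L\ge1$. Let $\tilde z(t,w)\in\R$ and $\tilde p(t,w)\in\R^{d_a}$ be fully connected networks with $L$ hidden layers of $\nu$ sigmoid neurons and affine outputs. Their joint weight vector $\Theta$ is unrestricted. As in \cite{CD}, they define a policy $\pi_\Theta$ through $q=q_{\min}+\range(w)\sigma(\tilde z)$ and $p=\sm(\tilde p)$.

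Write $\E_K$ for the average over $K$ independent copies of $Y$, and put
\[
\widehat J(\xi,\Theta)=\E_K\,\cH\big(\xi,S(\pi_\Theta),\E_K\Psi(S(\pi_\Theta))\big),\qquad
\widehat V_{\nu,K}=\sup_{\xi,\Theta}\widehat J(\xi,\Theta),\qquad V_\nu=\sup_{\xi,\Theta}J(\xi,\pi_\Theta).
\]
Clearly $V_\nu\le V$. The trained pair $(\hat\xi,\hat\Theta)$ is any measurable choice with $\widehat J(\hat\xi,\hat\Theta)\ge\widehat V_{\nu,K}-1/K$. Its \emph{regret} is $\mathcal R_{\nu,K}=V-J(\hat\xi,\pi_{\hat\Theta})$. All these quantities are continuous in the parameters, so suprema can be taken over countable sets.

\subsection{Preliminaries on networks}
Under (A1)--(A2), dominated convergence, applied first to $\bar S$, shows that
\begin{equation}\label{eq:cont}
S(\pi^i)\to S(\pi)\text{ in probability}\quad\Longrightarrow\quad J(\xi,\pi^i)\to J(\xi,\pi).
\end{equation}
By induction over the stages, the hypothesis holds if $\pi$ is continuous and $\pi^i\to\pi$ locally uniformly.

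Let $\cN_n$ be the class of functions $x\mapsto\sum_iP_i(\sigma(\alpha_ix+\beta_i))$ on $\R$, where the $P_i$ are scalar or vector polynomials with $\sum_i\deg P_i\le n$. A piecewise polynomial on an interval has \emph{size} at most $D$ if its degree and its number of pieces (open intervals or points) are at most $D$. The next two lemmas are proved in Appendices~\ref{app:embed} and~\ref{app:net}.

\begin{lemma}\label{lem:embed}
Assume \textup{(A1)--(A2)}. If $\pi_j=\sm F_j$ with $F_j\in\cN_n$ for all $j$, then $J(\xi,\pi)\le V_\nu$ for all $\xi\in\Xi$ and $\nu\ge Nn+M+d_a$.
\end{lemma}

\begin{lemma}\label{lem:net}
Let $h$ be a piecewise polynomial of size at most $D$ on a compact interval, with $\|h\|\le D$. For every Borel measure $\mu$ of mass at most one on that interval and every $\eta\in(0,\frac12]$, there is $F\in\cN_n$ with $\mu(\|F-h\|>\eta)\le\eta$. Here $n\le\poly(D,\log(1/\eta))$, independently of $\mu$ and of the interval.
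\end{lemma}

\subsection{Preliminaries on semialgebraic functions}
A set is \emph{semialgebraic} of complexity at most $D$ if it is a union of sets defined by the signs of one family of at most $D$ polynomials of degree at most $D$. The complexity of a semialgebraic function is that of its graph. The number of variables is always fixed. We use the following standard facts \cite{BCR,BPR}.
\begin{enumerate}[label=(F\arabic*),leftmargin=*,itemsep=1pt]
\item Such a family realizes $\poly(D)$ sign patterns. A fixed first-order formula, applied to sets of complexity at most $D$, defines a set of complexity $\poly(D)$. A semialgebraic subset of $\R$ of complexity $D$ is a union of $\poly(D)$ points and intervals. A semialgebraic set has positive Lebesgue measure if and only if it has interior points.
\item A point of a nonempty bounded semialgebraic set can be selected by a fixed first-order formula. In $\R$, take the midpoint of the leftmost connected component; in general, do so coordinate by coordinate.
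\item If $\phi$ is continuous and semialgebraic on a closed set, there is $C$ with the following property. For $\eta\in(0,\frac12]$ and $\|z\|,\|z'\|\le1/\eta$, we have $|\phi(z)|\le\eta^{-C}$, and $\|z-z'\|\le\eta^C$ implies $|\phi(z)-\phi(z')|\le\eta$. (The best bounds are monotone semialgebraic functions of $\eta$, so they are controlled by powers of $\eta$.)
\end{enumerate}
By (F1), a piecewise rational function of complexity $D$ is semialgebraic of complexity $\poly(D)$. A sum of $D$ such functions is piecewise rational of complexity $\poly(D)$. General semialgebraic functions have no such bound on sums, which is why Lemma~\ref{lem:int} produces piecewise rational approximants.

\begin{lemma}[One variable]\label{lem:one}
Let $h:I\to[-1,1]^d$ be semialgebraic of complexity at most $D$ on a compact interval $I$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*,itemsep=1pt]
\item There is a set $\Sigma\subset I$ of $\poly(D)$ points, including the endpoints, with the following property. If $x\in I$ has distance $\varrho>0$ from $\Sigma$, each coordinate of $h$ extends holomorphically from $(x-\varrho,x+\varrho)$ to the disc $|z-x|<\varrho$, and is bounded by an absolute constant $C_0\ge1$ for $|z-x|\le\varrho/2$. If $h$ depends semialgebraically on a parameter, $\Sigma$ can be chosen to do so too.
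\item For $\eta\in(0,\frac12]$ there is a piecewise polynomial $\tilde h$ of size $\poly(D,\log(1/\eta))$ such that every $x\in I$ has some $x'\in I$ with $|x-x'|\le\eta|I|$ and $\|\tilde h(x)-h(x')\|\le\eta$.
\end{enumerate}
\end{lemma}

For a polynomial $P$, let $|P|_1$ be the sum of the absolute values of its coefficients.
\begin{lemma}[Parametric integrals]\label{lem:int}
Fix a semialgebraic map $\phi:\R^n\times[0,1]^k\to[-1,1]^d$. For every polynomial $P$ of degree at most $D$ and every $\eta\in(0,\frac12]$, there is a piecewise rational $F$ of complexity $\poly(D,\log(1/\eta))$ such that
\[
\sup_{\omega\in\R^n}\Big|\int_{[0,1]^k}P(\phi(\omega,y))\,dy-F(\omega)\Big|\le\eta\,|P|_1 .
\]
The polynomial bound on the complexity depends only on $\phi$.
\end{lemma}
The proofs are given in Appendices~\ref{app:one} and~\ref{app:int}.

\section{Convergence analysis}
We first construct simple near-optimal feedbacks for linear combinations of the criterion and the moments. We then bound the approximation and estimation errors, show that near-optimal policies have nearly equal outcomes, and combine these results.

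\subsection{Near-optimal actions of low complexity}\label{ssc:bellman}
Assume (A1)--(A6) and fix $\eps\in(0,\frac12]$. By the moment condition on the densities, there is $R=\eps^{-C}$ such that $\Omega_\eps=\{\zeta_j\in[-R,R]^k\text{ for all }j\}$ has probability at least $1-\eps^2$. Write $\E_\eps$ for expectation given $\Omega_\eps$; we call this the \emph{model truncated at level $\eps$}. The $\zeta_j$ remain independent, and by Cauchy--Schwarz,
\begin{equation}\label{eq:trunc}
|\E X-\E_\eps X|\le C\eps\qquad\text{whenever }|X|\le G .
\end{equation}
By (F3) there are intervals $\cX_j=[-\eps^{-C_j},\eps^{-C_j}]$ with $w_0\in\cX_0$ and $f_j(\cX_j\times\Delta_j\times[-R,R]^k)\subset\cX_{j+1}$.

Fix $\xi\in\Xi$ and $\bar s\in B$, and put $r=1+d_\Psi$. Let $g_j(x,a,z)\in\R^r$ be the vector $(h_j,\psi_j)$ evaluated at the transition $(x,\iota_j(x,a),f_j(x,a,z))$, and let
\[
\Gamma(\pi)=\E_\eps\sum_{j<N}g_j(x_j,a_j,\zeta_j)=\E_\eps\big(\cH(\xi,S,\bar s),\Psi(S)\big).
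\]
For $\lambda\in\R^r$ put $v_N^\lambda=0$ and, on $\cX_j\times\Delta_j$,
\[
Q_j^\lambda(x,a)=\E_\eps\big[\lambda\cdot g_j(x,a,\zeta_j)+v_{j+1}^\lambda(f_j(x,a,\zeta_j))\big],\qquad v_j^\lambda(x)=\max_{a\in\Delta_j}Q_j^\lambda(x,a).
\]
These functions are continuous in all their arguments, and Borel maximizers exist \cite[Proposition~7.33]{BS}. Thus $v_j^\lambda(x)$ is the best expected $\lambda$-weighted reward from stage $j$ on. In particular it is sublinear in $\lambda$. Telescoping gives, for every policy,
\begin{equation}\label{eq:gap}
v_0^\lambda(w_0)-\lambda\cdot\Gamma(\pi)=\sum_{j<N}\E_\eps\big[v_j^\lambda(x_j)-Q_j^\lambda(x_j,a_j)\big].
\end{equation}

There are $b$ and $C$, independent of $\eps$, $\bar s$ and $\|\lambda\|\le1$, such that
\begin{equation}\label{eq:mod}
\begin{gathered}
Q_j^\lambda\text{ and }v_j^\lambda\text{ are bounded by }\eps^{-C},\text{ and they change by at most }\eps\\
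\text{when }(\xi,x,a)\text{ moves by at most }\eps^b .
\end{gathered}
\end{equation}
To see this, consider functions bounded by a power of $1/\eps$ such that, for every $b_1$, there is $b_2$ independent of $\eps$ for which a move of size $\eps^{b_2}$ changes the value by at most $\eps^{b_1}$. By (F3), $f_j$ and $g_j$ are of this kind on the truncated domains. Sums, compositions, expectations and maxima preserve the property.

\begin{lemma}\label{lem:bellman}
For every unit vector $\lambda$ and every $j<N$, there is a piecewise polynomial $z_j^\lambda$ on $\cX_j$ such that
\[
Q_j^\lambda\big(x,\sm z_j^\lambda(x)\big)\ge v_j^\lambda(x)-C\eps\qquad\text{for all }x\in\cX_j .
\]
Its size and supremum norm are polylogarithmic in $1/\eps$, uniformly in $\xi$, $\bar s$ and $\lambda$.
\end{lemma}
\begin{proof}
We omit $\lambda$ from $Q$ and $v$. We show by backward induction that, in addition, $v_j$ is within $C\eps$ of a piecewise polynomial $\tilde v_j$ of polylogarithmic size on $\cX_j$. Start with $\tilde v_N=0$, and suppose $\tilde v_{j+1}$ is given.

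\emph{Step 1: integration.} The function $\lambda\cdot g_j+\tilde v_{j+1}\circ f_j$ is bounded by $\eps^{-C}$. By (A6), at a cost of $\eps$ we may replace the truncated density of $\zeta_j$ by $\sum_iP_i\mathbf 1_{E_i}$. Here the $E_i\subset[-R,R]^k$ are disjoint boxes, the number of terms and the degrees are polylogarithmic, and the $L^1$ norm is at most $2$. Split the integral according to the boxes $E_i$ and the pieces $I$ of $\tilde v_{j+1}$, and rescale each box to $[0,1]^k$. Each resulting term is the integral over $y\in[0,1]^k$ of a polynomial $P$, of polylogarithmic degree, in the quantities
\[
y,\qquad \eps^{C}\lambda\cdot g_j,\qquad \mathbf 1_I(f_j),\qquad \mathbf 1_I(f_j)\,\frac{f_j-\inf I}{|I|}.
\]
The last is omitted when $I$ is a point. All of them have coordinates in $[-1,1]$.

Collect $x,a,\xi,\bar s,\lambda,\eps^C$, the corners of $E_i$ and the endpoints of $I$ into a parameter $\omega$. The listed quantities are then semialgebraic functions of $(\omega,y)$ from a finite list that does not depend on $\eps$. We set them to zero where they are undefined or leave $[-1,1]$.

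Expansion in Legendre polynomials shows that a polynomial of degree $D$ has coefficient norm at most $C^{D+1}$ times its $L^1$ norm on the unit cube. Applied to the rescaled pieces of the density and of $\tilde v_{j+1}$, this gives a polylogarithmic upper bound on $\log|P|_1$. We may therefore apply Lemma~\ref{lem:int} to every term, with $\log(1/\eta)$ polylogarithmic and total error at most $\eps$. The sum is a piecewise rational function $\widetilde Q(x,a)$ of polylogarithmic complexity, and $|\widetilde Q-Q_j|\le C\eps$ on $\cX_j\times\Delta_j$.

\emph{Step 2: maximization.} Let $\hat v(x)=\sup_{a\in\Delta_j}\widetilde Q(x,a)$. By (F2), select $\hat a(x)\in\Delta_j$ with $\widetilde Q(x,\hat a(x))\ge\hat v(x)-\eps$. By (F1), $\hat v$ and $\hat a$ have polylogarithmic complexity. Moreover, $|\hat v-v_j|\le C\eps$ and $Q_j(x,\hat a(x))\ge v_j(x)-C\eps$.

Let $\eta$ be a sufficiently high fixed power of $\eps$, and apply Lemma~\ref{lem:one}(b) to $(\eps^C\hat v,\hat a)$. We obtain piecewise polynomials $\tilde v_j$ and $\tilde a$ of polylogarithmic size such that each $x$ has some $x'$ with
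\[
|x-x'|\le\eps^b,\qquad|\tilde v_j(x)-\hat v(x')|\le\eps,\qquad\|\tilde a(x)-\hat a(x')\|\le\eta .
\]
By \eqref{eq:mod}, $|\tilde v_j-v_j|\le C\eps$.

\emph{Step 3: the output layer.} Taylor expansion on dyadic intervals gives a piecewise polynomial $\ell$ of polylogarithmic size within $\eta$ of $t\mapsto\log\min\{1,\max(t,\eta)\}$. Define $z_j^\lambda$ by applying $\ell$ to each coordinate of $\tilde a$. Its size and supremum norm are polylogarithmic. The coordinatewise exponential of $z_j^\lambda(x)$ is within $C\eta$ of $\hat a(x')\in\Delta_j$. Hence $\|\sm z_j^\lambda(x)-\hat a(x')\|\le C\eta\le\eps^b$, and \eqref{eq:mod} completes the proof.
\end{proof}

\subsection{Approximation error}
With moment dependence, it is not enough to maximize one linear combination. We must reproduce the whole vector $\Gamma(\pi^0)$ of a given policy. That vector is close to a mixture of the vectors produced by Lemma~\ref{lem:bellman}, but our policies cannot randomize. The next proof copies $\pi^0$ on boundedly many atoms of the state law. It keeps the remaining law atomless, and realizes mixtures by cutting that part into intervals.

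\begin{lemma}\label{lem:match}
Assume \textup{(A1)--(A7)} and $d_\Psi\ge1$. Let $\pi^0_j=\sm F_j^0$ with $F_j^0$ Borel. There are $F_j\in\cN_n$, with $n$ polylogarithmic in $1/\eps$, such that $\pi=(\sm F_j)_j$ satisfies $\|\Gamma(\pi)-\Gamma(\pi^0)\|\le C\eps$. The bounds do not depend on $\pi^0$, $\xi$ or $\bar s$.
\end{lemma}
\begin{proof}
We work in the truncated model.

\emph{Step 1: atoms.} Put $A_0=\{w_0\}$ and $A_N=\emptyset$. For $j+1<N$, let $A_{j+1}$ consist of the atoms of the laws of $f_j(x,\pi_j^0(x),\zeta_j)$, $x\in A_j$. By (F1), such an atom is a value that $f_j(x,\pi^0_j(x),\cdot)$ takes on an open set. These values form a countable semialgebraic set of bounded complexity, so $|A_j|\le C$.

Let $\tau\in\{1,\dots,N\}$ be the first $j$ with $x_j\notin A_j$ under $\pi^0$. For $j<N$, the law of $x_j$ restricted to $\{\tau=j\}$ is atomless by construction. A policy that agrees with $\pi^0$ on every $A_j$ produces the same $x_0,\dots,x_\tau$.

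\emph{Step 2: the induction.} We choose $F_0,F_1,\dots$ in turn, with $F_j=F_j^0$ on $A_j$. Given $F_0,\dots,F_{j-1}$, use these before stage $j$ and $\pi^0$ from then on. Let $\mu_j$ be the resulting law of $x_j$ restricted to $\{\tau\le j\}$, and put
\[
\Phi_j(\lambda)=\E_\eps\Big[\sum_{i<j\vee\tau}\lambda\cdot g_i+v^\lambda_{j\vee\tau}(x_{j\vee\tau})\Big].
\]
We maintain two properties: $\mu_j$ is atomless if $j<N$, and
\begin{equation}\label{eq:inv}
\lambda\cdot\Gamma(\pi^0)\le\Phi_j(\lambda)+C\eps\qquad\text{for all unit vectors }\lambda .
\end{equation}
Both hold for $j=0$, because $\mu_0=0$ and $v^\lambda$ dominates the continuation value of $\pi^0$. Since $\Phi_N(\lambda)=\lambda\cdot\Gamma(\pi)$, the case $j=N$ proves the lemma.

Suppose both hold for some $j<N$. For any choice of $F_j$ agreeing with $F^0_j$ on $A_j$,
\[
\Phi_j(\lambda)=\Lambda(\lambda)+\int v_j^\lambda\,d\mu_j,\qquad
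\Phi_{j+1}(\lambda)=\Lambda(\lambda)+\int Q_j^\lambda(x,\sm F_j(x))\,\mu_j(dx),
\]
where $\Lambda(\lambda)=\E_\eps[\sum_{i<j\vee\tau}\lambda\cdot g_i+\mathbf 1_{\{\tau>j\}}v_\tau^\lambda(x_\tau)]$. This function is finite and sublinear, so it is the support function of a compact convex set $\mathcal C\subset\R^r$.

\emph{Step 3: mixing.} For unit $\lambda$, let $\Gamma_j^\lambda(x)$ be the expectation of $\sum_{i\ge j}g_i$ from $x_j=x$ under the feedbacks $\sm z_i^\lambda$ of Lemma~\ref{lem:bellman}. Then
\begin{equation}\label{eq:lib}
\lambda\cdot\Gamma_j^\lambda(x)\ge v_j^\lambda(x)-C\eps,\qquad
\lambda'\cdot\Gamma_j^\lambda(x)\le Q_j^{\lambda'}(x,\sm z_j^\lambda(x))\quad\text{for all }\lambda' .
\end{equation}
By \eqref{eq:inv}, the first inequality and separation, $\Gamma(\pi^0)$ is within $C\eps$ of the convex set $\mathcal C+\operatorname{conv}\{\int\Gamma_j^\lambda d\mu_j:\|\lambda\|=1\}$. Carath\'eodory's theorem gives $\gamma_0\in\mathcal C$, unit vectors $\lambda_0,\dots,\lambda_r$ and convex weights $\theta_i$ with
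\[
\Big\|\Gamma(\pi^0)-\gamma_0-\sum_{i=0}^r\theta_i\int\Gamma_j^{\lambda_i}d\mu_j\Big\|\le C\eps .
\]
Stromquist and Woodall \cite{SW} proved that, for $l$ atomless probability measures on a compact interval and $\theta\in[0,1]$, some union of at most $l$ intervals has mass $\theta$ under each of them. Apply this $r$ times, each time to the part of $\cX_j$ that is left, using the normalized nonzero positive and negative parts of all coordinates of the measures $\Gamma_j^{\lambda_i}\mu_j$. We obtain a partition of $\cX_j$ into sets $E_0,\dots,E_r$, each a union of at most $C$ intervals, with $\int_{E_i}\Gamma_j^{\lambda_i}d\mu_j=\theta_i\int\Gamma_j^{\lambda_i}d\mu_j$.

Let $z=z_j^{\lambda_i}$ on $E_i$. Its size and supremum norm are polylogarithmic. The second inequality in \eqref{eq:lib} gives
\begin{equation}\label{eq:next}
\lambda\cdot\Gamma(\pi^0)\le\Lambda(\lambda)+\int Q_j^\lambda(x,\sm z(x))\,\mu_j(dx)+C\eps\qquad\text{for all unit }\lambda .
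\end{equation}

\emph{Step 4: passing to a network.} By Lemma~\ref{lem:net}, with $\eta$ a high power of $\eps$, and by \eqref{eq:mod}, inequality \eqref{eq:next} remains true with $z$ replaced by some $F'\in\cN_n$, with $n$ polylogarithmic.

For $y\in A_j$, the functions $e_{y,t}(x)=\sigma(t^2(x-y)+t)-\sigma(t^2(x-y)-t)$ tend pointwise to $\mathbf 1_{\{y\}}$ as $t\to\infty$. The matrix $(e_{y,t}(y'))_{y,y'\in A_j}$ therefore tends to the identity. For large $t$ we can add to $F'$ a combination of the $e_{y,t}$, with coefficients bounded in $t$, so that the sum $F''$ equals $F_j^0$ on $A_j$. As $\mu_j(A_j)=0$, we have $F''\to F'$ almost everywhere for $\mu_j$. Finally put
\[
F_j(x)=F''(x)+\big(c_0+c_1\sigma(x)\big)\prod_{y\in A_j}\big(\sigma(x)-\sigma(y)\big)
\]
with vectors $c_0,c_1$. These changes increase $n$ by at most $C$. Since $Q_j^\lambda(x,a)$ is jointly continuous, \eqref{eq:next} holds for $F_j$ if $t$ is fixed large and $(c_0,c_1)$ lies in a small ball around $0$. This is \eqref{eq:inv} for $j+1$.

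\emph{Step 5: no new atoms.} Let $\mathfrak m$ be the product of $\mu_j$ with Lebesgue measure on $\Delta_j\times\R^k$. Every level set of $f_j$ is $\mathfrak m$-null. Indeed, the points $x$ at which its section has interior form a semialgebraic subset of $\R$. By (A7), Fubini's theorem and (F1), this subset contains no interval. It is thus finite and $\mu_j$-null, and all other sections are Lebesgue-null.

Suppose $\mu_j\ne0$. Draw $(c_0,c_1)$ uniformly from the small ball, and independently draw two copies $(x,\zeta)$, $(x',\zeta')$ from the normalized product of $\mu_j$ and the law of $\zeta_j$. Almost surely $x\ne x'$ and $x,x'\notin A_j$. Then $(c_0,c_1)\mapsto(F_j(x),F_j(x'))$ is an affine bijection. Since softmax is a submersion onto the open simplex, the actions $a=\sm F_j(x)$ and $a'=\sm F_j(x')$ have a conditional joint density on $\Delta_j^2$. The law of $((x,a,\zeta),(x',a',\zeta'))$ is therefore absolutely continuous with respect to $\mathfrak m\otimes\mathfrak m$, and $f_j(x,a,\zeta)\ne f_j(x',a',\zeta')$ almost surely.

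So for almost every $(c_0,c_1)$, the law of $x_{j+1}$ on $\{\tau\le j\}$ is atomless; this is trivial if $\mu_j=0$. Fix such a value. By Step~1, $\mu_{j+1}$ is atomless if $j+1<N$.
\end{proof}

\begin{theorem}\label{thm:approx}
Under \textup{(A1)--(A2)}, $V_\nu\to V$ as $\nu\to\infty$. Under \textup{(A1)--(A7)}, there is $\kappa>0$ such that $0\le V-V_\nu\le C\exp(-\nu^\kappa)$ for all $\nu\ge1$.
\end{theorem}
\begin{proof}
Fix $(\xi,\pi)$ and $\eta>0$. By Lusin's theorem, $\pi_j$ is continuous on a compact set that contains $x_j$ with probability at least $1-\eta$ under $\pi$. Extend this restriction to a continuous map $\R\to\Delta_j$ by linear interpolation. The new policy has exactly the same trajectory as $\pi$ with probability at least $1-N\eta$.

A continuous policy is a locally uniform limit of policies $(\sm F_j)_j$ with $F_j\in\bigcup_n\cN_n$. To see this, move it slightly toward the centre of the simplex, take logarithms, and approximate by polynomials in $\sigma(x)$. By \eqref{eq:cont}, $V$ is the supremum of $J$ over policies of this form. Lemma~\ref{lem:embed} gives the first claim.

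For the second claim, take an $\eps$-optimal pair $(\xi,\pi^0)$ of this form and put $\bar s=\bar S(\pi^0)$. We find $F_j\in\cN_n$, with $n$ polylogarithmic, such that $\pi=(\sm F_j)_j$ satisfies $J(\xi,\pi)\ge V-C\eps$.

If $d_\Psi=0$, take $\lambda=1$. Choose $F_0,F_1,\dots$ in turn by Lemma~\ref{lem:net}, with $h=z_j^1$, with $\eta$ a high power of $\eps$, and with $\mu$ the truncated law of $x_j$ under the feedbacks already chosen. By Lemma~\ref{lem:bellman} and \eqref{eq:mod}, each term in \eqref{eq:gap} is at most $C\eps$. Hence $\Gamma(\pi)\ge v_0^1(w_0)-C\eps\ge\Gamma(\pi^0)-C\eps$, and \eqref{eq:trunc} applies.

If $d_\Psi\ge1$, take $\pi$ from Lemma~\ref{lem:match}. By \eqref{eq:trunc},
\[
\|\bar S(\pi)-\bar s\|\le C\eps,\qquad|\E\cH(\xi,S(\pi),\bar s)-J(\xi,\pi^0)|\le C\eps .
\]
The Lipschitz condition in (A4) gives $J(\xi,\pi)\ge V-C\eps$.

By Lemma~\ref{lem:embed}, $V-V_\nu\le C\eps$ whenever $\nu\ge(2+\log(1/\eps))^C$. Since always $V-V_\nu\le2\E G$, solving for $\eps$ proves the bound.
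\end{proof}

\subsection{Estimation error}
\begin{lemma}\label{lem:ulln}
Under \textup{(A1)--(A4)}, the deviation $\mathcal D_{\nu,K}=\sup_{\xi,\Theta}|\widehat J(\xi,\Theta)-J(\xi,\pi_\Theta)|$ satisfies
\[
\E\min\{1,\mathcal D_{\nu,K}\}\le C\nu^3K^{-1/2}.
\]
\end{lemma}
\begin{proof}
We use the Karpinski--Macintyre bound \cite{KM} in the form of \cite[Theorem~8.14]{AB}. Suppose membership in a family of sets with $d$ real parameters is decided by $t$ arithmetic operations, comparisons and exponentials, of which at most $l$ are exponentials. Then its VC dimension is at most
\[
(d(l+1))^2+11d(l+1)\big(t+\log_2(9d(l+1))\big).
\]
Let $\mathcal F$ be the class of functions $\cH(\xi,S(\pi_\Theta),\bar s)$ of $Y$, indexed by $\xi\in\Xi$, $\bar s\in B$ and $\Theta$. By (A3), its subgraphs fit this description with $d,t\le C\nu^2$ and $l\le C\nu$. By \cite[Theorem~2.6.7]{VW}, its covering numbers satisfy
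\begin{equation}\label{eq:cover}
\sup_\mu\mathrm N\big(\mathcal F,L^2(\mu),\eta\|G\|_{L^2(\mu)}\big)\le(C/\eta)^{\mathsf v},\qquad 0<\eta\le1,\qquad\mathsf v=C\nu^6,
\end{equation}
where $\mu$ ranges over finitely supported laws outside the null set in (A2). The same holds for each coordinate of $\Psi(S(\pi_\Theta))$. The uniform entropy bound \cite[Theorem~2.14.1]{VW} then shows that
\[
\mathcal D'=\sup_{f\in\mathcal F}|(\E_K-\E)f|+\sup_\Theta\|(\E_K-\E)\Psi(S(\pi_\Theta))\|
\]
has mean at most $C\|G\|_2\sqrt{\mathsf v/K}$. On the event $\{\mathcal D'\le1,\ \E_KG\le1+\E G\}$, all empirical moment vectors lie in $B$, and (A4) gives $\mathcal D_{\nu,K}\le(1+\E G)\mathcal D'$. The complement has probability at most $\E\mathcal D'+C/K$.
\end{proof}

\subsection{Stability of near-optimal policies}
Condition \eqref{eq:diff} directly controls only the \emph{expected} actions of a near-optimal policy. The next lemma turns this into control of the outcome path by path. If many states had two distant near-optimal actions, then always taking the larger one, or always the smaller one, would give near-optimal policies with different expected actions.

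\begin{lemma}\label{lem:stable}
Under \textup{(A1)--(A8)} there are $\beta>0$ and a function $\cH^*$ of $Y$, with $|\cH^*|\le G$ and $\E\cH^*=V$, such that
\[
\|\cH(\xi,S(\pi))-\cH^*\|_{L^2}\le C\eps^\beta
\]
for every $\eps\in(0,1]$ and every $\eps$-optimal pair $(\xi,\pi)$.
\end{lemma}
\begin{proof}
For a $\delta$-optimal pair with $\delta\le1$ we have $\mathcal V(c)\ge V-\delta+c\cdot\E Z$. Use \eqref{eq:diff} with $\|c\|=\delta^{1/(1+\alpha)}$ and $c$ in the direction of $\E Z-\bar Z$. This gives
\begin{equation}\label{eq:mean}
\|\E Z-\bar Z\|\le C\delta^{\alpha'},\qquad\alpha'=\alpha/(1+\alpha).
\end{equation}

Let $(\xi,\pi)$ and $(\xi',\pi')$ be $\eps$-optimal, and run both on the same noise. We may assume that $\eps$ is below any fixed threshold. Call a random vector $X$ \emph{small} if $\E\min\{1,\|X\|\}\le C\eps^\beta$ for some $C,\beta>0$ independent of $\eps$ and of the two pairs. If $X$ is small and $b>0$ is given, Markov's inequality shows that
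\begin{equation}\label{eq:markov}
\PP(\|X\|>\eta^b)\le C\eta\qquad\text{for }\eta=\eps^\theta,\ 0<\theta\le\beta/(b+1).
\end{equation}
On $\Omega_\eta$ all states and noises are bounded by $\eta^{-C}$. By (F3) and \eqref{eq:markov}, a continuous semialgebraic function of the auxiliary variable, states, actions and noises has a small difference between the two runs whenever its arguments do.

By \eqref{eq:mean}, $\xi-\xi'$ is small, and $x_0=x_0'$. We claim that if $x_j-x_j'$ is small, then so is $u_j-u_j'$.

Take $b$ from \eqref{eq:mod}, and $\eta=\eps^\theta$ with $\theta\le1$ such that \eqref{eq:markov} applies to $X=(\xi-\xi',x_j-x_j')$. Work in the model truncated at level $\eta$, with $\lambda=1$. Write $Q,v$ for the functions belonging to $\xi$, and $Q',v'$ for those belonging to $\xi'$. By \eqref{eq:trunc}, $v_0(w_0)\le V+C\eta$ and $\Gamma(\pi)\ge V-C\eta$. So the nonnegative terms in \eqref{eq:gap} sum to at most $C\eta$, and likewise for $\pi'$. Outside an event of probability $C\sqrt\eta$ we thus have
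\[
Q_j(x_j,a_j)\ge v_j(x_j)-\sqrt\eta,\qquad Q_j'(x_j',a_j')\ge v_j'(x_j')-\sqrt\eta,\qquad\|X\|\le\eta^b .
\]
By \eqref{eq:mod}, both $a_j$ and $a_j'$ then belong to $\mathcal A(x_j)$, where
\[
\mathcal A(x)=\{a\in\Delta_j:Q_j(x,a)\ge v_j(x)-3\sqrt\eta\}.
\]

Fix a coordinate $\iota$ of $\iota_j$. The map $\mathcal A$ has a closed graph and nonempty compact values. There are therefore Borel maps $a^\pm(x)\in\mathcal A(x)$ that maximize and minimize $\iota(x,\cdot)$ \cite[Proposition~7.33]{BS}. Let $\pi^\pm$ follow $\pi$ before stage $j$, use $a^\pm$ at stage $j$, and maximize $Q_i$ at later stages, with arbitrary Borel extensions outside the intervals $\cX_i$. By \eqref{eq:gap} and \eqref{eq:trunc}, the pairs $(\xi,\pi^\pm)$ are $C\sqrt\eta$-optimal. Both have the same $x_j$ as $\pi$. Since actions are bounded, \eqref{eq:mean} and \eqref{eq:trunc} give
\[
\E_\eta\big[\iota(x_j,a^+(x_j))-\iota(x_j,a^-(x_j))\big]\le C\eta^{\alpha'/2}.
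\]
The integrand is nonnegative, and it dominates $|\iota(x_j,a_j)-\iota(x_j,a_j')|$ outside the exceptional event. Also $\iota$ is $1$-Lipschitz in $x$, and $\PP(\Omega_\eta^c)\le\eta^2$. This proves the claim.

If $x_j-x_j'$ and $u_j-u_j'$ are small, so is $x_{j+1}-x_{j+1}'$. By induction $S-S'$ is small, and hence so is $X=\cH(\xi,S)-\cH(\xi',S')$. Since $|X|\le2G\min\{1,|X|\}$, H\"older's inequality gives
\[
\E X^2\le4\|G\|_s^2\big(\E\min\{1,|X|\}\big)^{1-2/s}\le C\eps^{2\beta}
\]
for some $\beta>0$. The criteria along a maximizing sequence are therefore Cauchy in $L^2$. Their limit $\cH^*$ has the stated properties.
\end{proof}

\subsection{Rate and limit law of the empirical optimum}
We can now prove the main theorem. Put $\mathcal E_{\nu,K}=|\widehat V_{\nu,K}-V|+\mathcal R_{\nu,K}$.

\begin{theorem}\label{thm:main}
Fix any depth $L\ge1$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*,itemsep=2pt]
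\item Under \textup{(A1)--(A4)}, $\mathcal E_{\nu,K}\to0$ in probability whenever $\nu\to\infty$ and $\nu^6/K\to0$.
\item Under \textup{(A1)--(A7)}, there are $C,\kappa>0$ such that, for all $\nu,K\ge1$,
\[
\E\min\{1,\mathcal E_{\nu,K}\}\le C\big(\exp(-\nu^\kappa)+\nu^3K^{-1/2}\big).
\]
In particular, $\nu=\lceil(\log K)^{1/\kappa}\rceil$ gives $\mathcal E_{\nu,K}=O_\PP\big(K^{-1/2}(\log K)^{3/\kappa}\big)$.
\item Under \textup{(A1)--(A8)}, there is $\kappa'>0$ such that, if $K\to\infty$ and $(\log K)^{1/\kappa}\le\nu\le K^{\kappa'}$, then
\[
\widehat V_{\nu,K}=\E_K\cH^*+O_\PP(K^{-1/2-\kappa'}),\qquad\mathcal R_{\nu,K}=O_\PP(K^{-1/2-\kappa'}).
\]
Consequently $\sqrt K(\widehat V_{\nu,K}-V)$ converges in law to a centred normal variable with variance $\operatorname{Var}\cH^*$.
\item Assume \textup{(A1)--(A6)}, $d_\Psi=0$ and $\E G^s<\infty$ for some $s>2$. Then for Lebesgue-almost every $c$, the conclusion of \textup{(iii)} holds for the problem with criterion $\cH+c\cdot Z$.
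\end{enumerate}
\end{theorem}
\begin{proof}
We have $\mathcal E_{\nu,K}\le2(V-V_\nu)+3\mathcal D_{\nu,K}+1/K$. Parts (i) and (ii) follow from Theorem~\ref{thm:approx} and Lemma~\ref{lem:ulln}.

For (iii), let $\mathcal F_K$ consist of the functions $\cH(\xi,S(\pi_\Theta))-\cH^*$ for which $(\xi,\pi_\Theta)$ is $K^{-1/4}$-optimal, and put $\rho_K=\sup_{f\in\mathcal F_K}|(\E_K-\E)f|$. This class has envelope $2G$ and satisfies a bound of the form \eqref{eq:cover}. By Lemma~\ref{lem:stable}, its members have $L^2$ norm at most $\delta=CK^{-\beta/4}$. For such a class, and $\delta\le\|2G\|_2$, the maximal inequality of \cite[Corollary~5.1]{CCK} states that
\[
\sqrt K\,\E\rho_K\le C\Big(\delta\sqrt{\mathsf v\log(C/\delta)}+\frac{\mathsf v}{\sqrt K}\,\big\|\max_{i\le K}G(Y^{(i)})\big\|_2\log(C/\delta)\Big),
\]
where the $Y^{(i)}$ are the sample paths. The norm of the maximum is at most $K^{1/s}\|G\|_s$. The right side is thus at most $C\nu^6(K^{-\beta/4}+K^{1/s-1/2})\log K$. Choose $\kappa'<1/12$ with $0<7\kappa'<\min\{\beta/4,1/2-1/s\}$. Then $\E\rho_K\le CK^{-1/2-\kappa'}$.

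By Theorem~\ref{thm:approx} there is a deterministic network pair $(\xi^\circ,\Theta^\circ)$ that is $C/K$-optimal. By (ii), the trained pair is $K^{-1/4}$-optimal with probability tending to one. On that event, for large $K$,
\[
\E_K\cH^*-\frac CK-\rho_K\le\widehat J(\xi^\circ,\Theta^\circ)\le\widehat V_{\nu,K}\le\widehat J(\hat\xi,\hat\Theta)+\frac1K\le\E_K\cH^*-\mathcal R_{\nu,K}+\rho_K+\frac1K .
\]
As $\mathcal R_{\nu,K}\ge0$, both expansions follow. The classical central limit theorem applies to $\E_K\cH^*$.

For (iv), note that $Z$ is bounded, so $\mathcal V$ is convex and Lipschitz. By Alexandrov's theorem it has a second-order expansion at almost every $c$. At such a point, the problem with criterion $\cH+c\cdot Z$ satisfies \eqref{eq:diff} with $\alpha=1$. It inherits the other assumptions after a constant is added to $G$.
\end{proof}

\begin{remark}
The exponents $\kappa,\kappa'$ need not be known. The width $\nu=\lceil\exp\sqrt{\log K}\rceil$ gives the rate $K^{-1/2+o(1)}$ in (ii), and for large $K$ it lies in the range of (iii). By Lemma~\ref{lem:stable}, $\cH^*$ equals the realized criterion of any optimal pair, so $\E_K\cH^*$ is the Monte Carlo estimate one would use if such a pair were known.
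\end{remark}

\begin{remark}
If the ULLN is taken as a hypothesis, as in \cite[Theorem~4.8]{CD}, then the first part of Theorem~\ref{thm:approx} and the bound $|\widehat V_{\nu,K}-V|\le V-V_\nu+\mathcal D_{\nu,K}$ give the conclusion of that theorem under (A1)--(A2) alone. Its conditions (R1), (R3) and (R4) are thus not needed.
\end{remark}

\section{Examples}
\subsection{The decumulation problem}
In \cite[Section~5]{CD}, $U_q(t,w,q)=w-q$, and $U_p(t,w,p,y)$ equals $w\langle p,y\rangle$ for $w>0$ and $wy^{(2)}$ for $w\le0$. The inputs are $Y_m=(e^{X_m},e^{r_f})$, where the $X_m$ are independent sums of a Gaussian variable and a compound Poisson variable with double-exponential jumps. With CVaR level $0.05$, weight $\gamma>0$ and $\xi$ in a compact interval, the criterion is
\[
\cH=\sum_{m=0}^Mu_{2m}+\gamma\big(\xi+20\min\{x_N-\xi,0\}\big).
\]
Wealth is unbounded above, so condition (R1) of \cite{CD} fails. It is bounded below, since returns are positive and debt grows at a deterministic rate. Hence $G$ can be taken constant, and (A1)--(A5) hold. Lemma~\ref{lem:density} gives (A6). Theorem~\ref{thm:main}(ii) therefore applies to this problem as it stands. Part (iv) gives the limit law after almost every linear perturbation, however small. We do not claim the limit law for the unperturbed problem.

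These dynamics are not constant on any open set, so (A7) also holds with moment dependence. For semivariance of terminal wealth one may take $G=C\prod_m(1+\|Y_m\|)^2$. This is square integrable when the upward jump rate exceeds $4$; the calibrated value in \cite{CD} is about $7.72$. So (ii) covers that criterion too.

\subsection{Continuous data do not suffice}
Let $t_m=m$, $M=d_a=2$, $w_0=q_{\min}=q_{\max}=0$, $U_q(t,w,q)=w$, $\Xi=\{0\}$ and $\cH=W(T^+)$. Let $Y_1=(X,0)$ and $Y_2=(X',0)$, with $X$ and $X'$ independent and uniform on $[0,1]$ and $[-1,1]$. Writing $p_1,y_1$ for first coordinates, let $U_p$ be affine in $t$ with
\[
U_p(0,w,p,y)=e^{-1/p_1}\sin(y_1/p_1),\qquad U_p(1,w,p,y)=(2p_1-1)y_1,
\]
where the first expression is $0$ at $p_1=0$. Every policy has value $0$, and the state stays in $[-1,1]$. Constant policies are optimal, so all of \cite[Assumption~2.1]{CD} holds.

Almost surely the samples $X^{(i)}$ are linearly independent over $\mathbb Q$. By Kronecker's theorem there is $\omega>1$ such that $\sin(\omega X^{(i)})$ has the sign of $X'^{(i)}$ for all $i\le K$. Let $\varsigma$ be the $L$-fold iterate of $\sigma-\frac12$, which preserves signs. One neuron per layer realizes $p_1=\sigma(\sigma^{-1}(1/\omega)+\Lambda\varsigma(w))$. At time $0$ this equals $1/\omega$. At time $1$, on the $i$th path, $2p_1-1$ tends to the sign of $X'^{(i)}$ as $\Lambda\to\infty$. Hence, for every width and depth,
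\[
\widehat V_{\nu,K}=\E_K|X'|\longrightarrow\tfrac12\ne0=V .
\]
So the ULLN stated as \cite[Lemma~4.6]{CD} does not follow from the assumptions made there, and (A3) cannot be deleted from Theorem~\ref{thm:main}(i). Related failures of uniform convergence in policy search appear in \cite{NJ,BT}.

\subsection{Ties can destroy the limit law}
Replace the first map above by $U_p(0,w,p,y)=y_1$. Now (A1)--(A7) hold, and again $V=0$. Divide $[0,1]$ into $n$ equal intervals $I_l$. A network of width at least $n$ can bet either way on each of them, so
\[
\widehat V_{\nu,K}\ge\sum_{l=1}^n\big|\E_K[X'\mathbf 1_{I_l}(X)]\big|.
\]
After multiplication by $\sqrt K$, the right side converges in law to $(3n)^{-1/2}$ times a sum of $n$ absolute values of independent standard normal variables. Since $n$ is arbitrary, $\sqrt K(\widehat V_{\nu,K}-V)\to\infty$ in probability whenever $\nu,K\to\infty$. Thus the factor $\nu^3$ in (ii) cannot be replaced by a constant, and the exceptional set in (iv) can be nonempty.

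\section{Conclusion and future work}
For piecewise rational risk--reward problems with stagewise criteria and regular independent inputs, the trained network value converges at the Monte Carlo rate up to logarithms, with no hypothesis on the optimal policy. Generically, and without moment dependence, it satisfies a central limit theorem. The exponent $1/2$ is then exact whenever $\operatorname{Var}\cH^*>0$.

Our exponents $\kappa$ and $\kappa'$ deteriorate quickly with the number of stages, so the results do not give practical widths for long horizons. Improving this dependence is open. So are rates for criteria outside (A5), for serially dependent inputs and for vector states, and a limit law under moment dependence.

\appendix
\section{Proof of Lemma~\ref{lem:density}}\label{app:density}
Both vectors have a moment of positive order. Let $\varphi$ be the density of $X'$. The density $\rho(z)=\E\varphi(z-X'')$ of $X$ is entire, and bounded on $\{|\operatorname{Im}z_i|\le2\text{ for all }i\}$. With probability at least $1-\eta/2$, $X$ lies in a cube of side $C\log(1/\eta)$. Cover it by unit cubes. On each, the Taylor polynomial of degree $C\log(1/\eta)$ at the centre has error below any prescribed power of $\eta$. This proves the claim for $X$.

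For $e^X$, use the polylogarithmically many dyadic boxes $\prod_i[2^{l_i},2^{l_i+1})$ that meet the image of the cube. After rescaling such a box to $[1,2)^k$, the density becomes $\rho(\log y+l\log2)/\prod_iy_i$. This is holomorphic and bounded, uniformly in $l$, on the polydisc $|y_i-3/2|\le1$. Taylor expansion applies again.\qed

\section{Proof of Lemma~\ref{lem:embed}}\label{app:embed}
The derivative $\sigma^{(l)}$ is a polynomial in $\sigma$ of degree exactly $l+1$. A polynomial of degree $d$ in $\sigma$ is therefore a combination of $1,\sigma,\dots,\sigma^{(d-1)}$. All derivatives of $\sigma$ are bounded, so finite differences approximate it uniformly on $\R$ by a constant plus a combination of $d$ translates of $\sigma$. By \eqref{eq:cont}, we may assume that each $F_j$ is a network with one hidden layer of $n$ neurons.

For the allocation, consider $\sum_mF_{2m+1}(w+\Lambda(t-t_m))$, which is a network in $(t,w)$ with one hidden layer. Each $F_j$ has limits at $\pm\infty$. At $t=t_m$ the sum thus converges locally uniformly, as $\Lambda\to\infty$, to $F_{2m+1}(w)$ plus a constant depending on $m$. The output bias and $M$ steep neurons in $t$ alone cancel these constants in the limit. For $q$, do the same with $F_{2m}^{(1)}-F_{2m}^{(2)}$, noting that $\sm(z)^{(1)}=\sigma(z^{(1)}-z^{(2)})$.

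If $L>1$, pass each output through the remaining layers by $z\mapsto(4/\delta)(\sigma(\delta z)-\frac12)$, which tends locally uniformly to $z$ as $\delta\to0$. This takes at most $d_a$ neurons per layer. Now \eqref{eq:cont} gives the claim.\qed

\section{Proof of Lemma~\ref{lem:net}}\label{app:net}
Treat coordinates and pieces separately, dividing $\eta$ by $\poly(D)$. As $t\to\infty$, $\sigma(t^2(x-y)\pm t)$ tends pointwise to $\mathbf 1_{[y,\infty)}$ and $\mathbf 1_{(y,\infty)}$ respectively. Indicators of points and half-lines are thus limits in $\mu$-measure of elements of $\cN_2$. After an affine change of variable, it remains to treat a polynomial $P$ of degree at most $D$ with $|P|\le1$ on $[0,1]$, extended by $P(0)$ to the left and $P(1)$ to the right. Call this extension $\bar P$. We approximate it uniformly on $\R$.

Call a smooth function $g$ \emph{Gevrey} if $|g^{(l)}|\le C^{l+1}(l!)^2$ for all $l$. The usual cutoffs built from $e^{-1/x}$ are Gevrey, and on compact intervals the class is preserved by composition with analytic maps. If $g$ is Gevrey and constant near each of $\pm\infty$, then $g=\tilde g\circ\sigma$ with $\tilde g$ Gevrey on $[0,1]$. Repeated integration by parts bounds the $n$th Fourier coefficient of $\tilde g((1+\cos t)/2)$ by $Ce^{-\sqrt n/C}$. Consequently,
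\begin{equation}\label{eq:gevrey}
g\text{ is uniformly within }\eta'\text{ of a polynomial in }\sigma\text{ of degree at most }C\log^2(1/\eta').
\end{equation}

Fix a Gevrey $\theta:\R\to[0,1]$ that is $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Put $\theta_l(x)=\theta(2^lx)+\theta(2^l(1-x))-1$. By Markov's inequality, $|P'|\le2D^2$ on $[0,1]$, so
\[
P(x)\theta_l(x)+P(0)\big(1-\theta(2^lx)\big)+P(1)\big(1-\theta(2^l(1-x))\big)
\]
is within $D^22^{-l}$ of $\bar P$ on $\R$. Take $l=\lceil\log_2(2D^2/\eta)\rceil$. The last two terms are covered by \eqref{eq:gevrey}. With $\varphi(y)=\theta(2y)-\theta(y)$,
\[
\theta_l(x)=\theta_0(x)+\sum_{i=0}^{l-1}\big[\varphi(2^ix)+\varphi(2^i(1-x))\big].
\]
So $P\theta_l$ is a sum of $2l+1$ terms $\tilde P(y)g(y)$. Here $y$ is affine in $x$, the function $g\in\{\theta_0,\varphi\}$ is supported in $[0,1]$, and $\tilde P$ has degree at most $D$ with $|\tilde P|\le1$ on $[0,1]$. In particular $|\tilde P|_1\le C^{D+1}$.

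Fix a compactly supported Gevrey $\varpi$ with $\varpi(y)=y$ on $[0,1]$. Then $\tilde Pg=(\tilde P\circ\varpi)g$ on $\R$. Replace $\varpi$ and $g$ by their approximants from \eqref{eq:gevrey}. The result is a polynomial in $\sigma(y)$ of degree at most $C(D+1)\log^2(1/\eta')$, with uniform error at most $C^{D+1}\eta'$. Taking $\eta'=\eta\,C^{-D-1}/(4l+6)$ finishes the proof.\qed

\section{Proof of Lemma~\ref{lem:one}}\label{app:one}
(a) By taking a union over coordinates, we may assume $d=1$. The graph of $h$ has empty interior, so the product of the nonzero polynomials describing it vanishes on it. Take the squarefree part of this product, and delete any factors $y-2$ and $y-3$, which have no zeros on the graph. We get a polynomial $P(x,y)$ of degree at most $D^2$, and of positive degree in $y$, that vanishes on the graph. Moreover,
\[
R(x)=P(x,2)\,P(x,3)\operatorname{Res}_y(P,\partial_yP)(x)
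\]
is not identically zero. Let $\Sigma$ consist of the endpoints of $I$, the discontinuities of $h$, and those real parts of complex zeros of $R$ that lie in $I$. A semialgebraic function of one variable has finitely many discontinuities, so $|\Sigma|\le\poly(D)$ by (F1).

The disc $|z-x|<\varrho$ contains no zero of $R$. On it, the roots of $P(z,\cdot)$ are therefore distinct holomorphic functions that omit the values $2$ and $3$. Since $h$ is continuous on the real diameter, it coincides there with one of them. As $|h(x)|\le1$, Schottky's theorem bounds that root by an absolute constant on the disc of half the radius.

For a semialgebraic family, the degree of $P$ is bounded. The requirements that $P$ vanish on the graph and that $R\not\equiv0$ are first-order conditions on the parameter and the coefficients of $P$. Normalize the coefficients and select $P$ by (F2). Then $\Sigma$ is a semialgebraic family.

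(b) Within distance $\eta|I|$ of $\Sigma$, let $\tilde h$ be the value of $h$ at a nearest point of $\Sigma$. The rest of each gap of $\Sigma$ is covered by $C\log(1/\eta)$ intervals, each with half-length at most a quarter of the distance from its centre to $\Sigma$. By (a) and Cauchy's estimates, the Taylor polynomial of degree $n$ at the centre has error at most $C_02^{-n}$ in each coordinate. Take $n=\lceil C\log(1/\eta)\rceil$ and $x'=x$.\qed

\section{Proof of Lemma~\ref{lem:int}}\label{app:int}
\emph{Step 1: roots of polynomials of fixed degree.} Fix $e\ge1$ and $R\ge1$. We claim that there is a list of complex rational functions of $e+1$ coefficients, polylogarithmic in length and degree, with the following property. If $P$ has degree exactly $e$ and $z_*$ is a root with $|z_*|\le R$, then some member of the list is defined at $P$ and is within $\eta$ of $z_*$. The argument follows the idea of \cite{Re}.

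The case $e=1$ is clear. For $e\ge2$, let $\delta=1/(8e)$, let $y$ be a zero of $P'$ nearest to $z_*$, and let $\varrho=\min\{1,|y-z_*|\}$. Take the list for degree $e-1$, radius $R+1$ and accuracy $\delta\eta/4$, evaluated at $P'$. If $\varrho<1$, it contains some $\tilde y$ within $\delta\eta/4$ of $y$. If $\varrho\le\eta/2$, this $\tilde y$ suffices.

Otherwise we find a starting point within $\delta\varrho$ of $z_*$. If $\varrho=1$, use a fixed $\delta$-net of the disc of radius $R$. If $\eta/2<\varrho<1$, use $\tilde y+2^{-i}w$, where $2^{-i-1}<\varrho\le2^{-i}$ and $w$ lies in a fixed $\delta/4$-net of the unit disc. Since $i\le\log_2(2/\eta)$, there are polylogarithmically many possible starting points.

Suppose $|z-z_*|\le\delta\varrho$. All zeros of $P'$ are at distance at least $\varrho/2$ from $z$. Factoring $P'$ gives, for $t$ on the segment from $z_*$ to $z$,
\[
|P'(t)/P'(z)-1|\le(1+2|z-z_*|/\varrho)^{e-1}-1\le4e|z-z_*|/\varrho .
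\]
The Newton iterate $z^+=z-P(z)/P'(z)$ satisfies $z^+-z_*=\int_{z_*}^z(1-P'(t)/P'(z))\,dt$. So the quantity $4e|z-z_*|/\varrho$, initially at most $\frac12$, is replaced by at most its square in each step. After $\lceil\log_2\log_2(1/\eta)\rceil$ steps the error is at most $\eta$. Each step multiplies the degree by at most a constant, so the final degree is polylogarithmic. The new list consists of the old one and these iterates.

\emph{Step 2: the case $k=0$.} Consider one coordinate of $\phi$ and the polynomials $P_i(\omega,z)$ describing its graph. For each $\omega$, its value is a root of some $P_i(\omega,\cdot)\not\equiv0$. Apply Step~1, with accuracy $\eta'$, to every $i$ and every possible degree in $z$, and take real parts. This gives a polylogarithmic list of real rational functions of $\omega$.

At each $\omega$, select the first member that is defined and within $\eta'$ of $\phi(\omega)$. The condition $|z-\phi(\omega)|\le\eta'$ defines a fixed semialgebraic set in $(\omega,z,\eta')$. After substituting the members and clearing denominators, the selection is decided by the signs of polylogarithmically many polynomials of polylogarithmic degree. Doing this for each coordinate gives a piecewise rational $\tilde\phi$ with $|P(\tilde\phi)-P(\phi)|\le D2^D\eta'|P|_1$. Take $\eta'=\eta4^{-D}$ and $F=P\circ\tilde\phi$.

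\emph{Step 3: induction on $k$.} Write $y=(y',y_k)$ and apply Lemma~\ref{lem:one}(a) in the variable $y_k$. Allowing repetitions, list $\Sigma$ as $0=s_0\le\dots\le s_m=1$, where $m$ is fixed and the $s_l$ are semialgebraic in $(\omega,y')$. Define
\[
\phi_l(\omega,t,y')=\phi\big(\omega,y',s_{l-1}+t(s_l-s_{l-1})\big),\qquad t\in[0,1].
\]
The function $t\mapsto P(\phi_l)$ is bounded by $|P|_1$ on $[0,1]$. Around each $t\in(0,1)$ it extends holomorphically to the disc of radius $\min\{t,1-t\}/2$, with bound $C_0^D|P|_1$.

Divide $[\eta/8,1-\eta/8]$ into $C\log(1/\eta)$ graded intervals as in Appendix~\ref{app:one}, and use Gauss quadrature with $\lceil C(D+\log(1/\eta))\rceil$ nodes on each. The nodes $t_i$ and weights $w_i$ do not depend on $(\omega,y',l)$. The weights are positive, with sum at most one. Comparison with Taylor polynomials gives
\[
\Big|\int_0^1P(\phi(\omega,y',y_k))\,dy_k-\sum_{l=1}^m\sum_iw_i\,(s_l-s_{l-1})P(\phi_l(\omega,t_i,y'))\Big|\le\frac\eta2|P|_1 .
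\]
Now $(s_l-s_{l-1})P(\phi_l)$ is a polynomial of degree at most $D+1$, with coefficient norm $|P|_1$, in the fixed semialgebraic map $(s_l-s_{l-1},\phi_l)$. Extend this map by zero for $t\notin[0,1]$. Apply the case $k-1$ with parameter $(\omega,t)$ and accuracy $\eta/(2m)$. Substituting $t=t_i$ and summing with the weights $w_i$ gives the required $F$.\qed

\end{document}
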